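# Exact worst-case local convergence rate of the restricted Broyden family with usual and modified quasi-Newton equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modified quasi-Newton equations use function values to approximate curvature to a higher order. We ask whether this changes the rate of convergence, and answer by determining the rate. Let a function of $n\ge2$ variables have a Hessian that is positive definite at a minimizer and Lipschitz continuous near it. Consider the BFGS method, the DFP method or any method between them, with unit steps and starting data close to the minimizer and its Hessian. We prove that the error after $k$ iterations is at most $2^{-k^2/(6n)}$ times the initial error, in the norm defined by that Hessian. Earlier bounds have exponents of order $k\log k$. If the parameters of the update are chosen continuously, the worst error over such starting data is $2^{-(1+o(1))k^2/(2(n-1))}$, and some runs have R-order exactly one. These statements hold for every such function, both for the usual equation and for the modified equations of Zhang and Xu under their angle condition.

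*Keywords:* Quasi-Newton equation; Broyden family of updates; BFGS method; Superlinear convergence; Worst-case rate; R-order

## 1. Introduction

We consider the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n,$$

and write $g$ and $G$ for the gradient and the Hessian of $f$. Given a point $x_0$ and a symmetric positive-definite matrix $B_0$, a method of the Broyden family computes

$$x_{k+1}=x_k+\delta_k,\qquad \delta_k=-\alpha_kB_k^{-1}g_k,\qquad B_{k+1}=U(B_k,\delta_k,\hat y_k,\phi_k),\tag{1}$$

where $g_k=g(x_k)$ and

$$U(B,\delta,\hat y,\phi)=B-\frac{B\delta\delta^TB}{\delta^TB\delta}+\frac{\hat y\hat y^T}{\delta^T\hat y}+\phi ww^T,\qquad w=(\delta^TB\delta)^{1/2}\left[\frac{\hat y}{\delta^T\hat y}-\frac{B\delta}{\delta^TB\delta}\right].\tag{2}$$

We treat the *restricted* family $\phi_k\in[0,1]$, which contains the BFGS update ($\phi=0$), the DFP update ($\phi=1$) and the Hoshino update. Unless stated otherwise, the step length is $\alpha_k=1$.

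The usual quasi-Newton equation corresponds to $\hat y_k=y_k=g_{k+1}-g_k$. Zhang and Xu [22], extending [2,21], brought in the function values by taking

$$\hat y_k=y_k+\frac{\theta_k}{\delta_k^Tu}\,u,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^T\delta_k,\tag{3}$$

with a vector parameter $u$. For sufficiently smooth $f$, this reduces the error in the curvature $\delta_k^TB_{k+1}\delta_k$ from $O(\|\delta_k\|^3)$ to $O(\|\delta_k\|^4)$. When $n=1$, it replaces the secant method, of order $1.618\ldots$, by a cubic interpolation method of order 2. For general $n$, it is shown in [22] that superlinear convergence is retained. To decide whether it becomes faster, one needs the actual rate of (1).

Superlinear convergence of the usual methods is classical [5,6,9,14]. Explicit bounds were obtained by Rodomanov and Nesterov [17,18], by Jin and Mokhtari [11] and, with line searches, by Jin, Jiang and Mokhtari [10]. For a fixed problem, these bounds have the form $\exp(-ck\log k)$. Rates of the form $\exp(-ck^2)$ are known for greedy and random variants, which update with Hessian information along specially chosen directions [12,16]. Doubly exponential convergence is known with exact line searches [3], for Broyden's nonsymmetric update [8], and for BFGS with other curvature pairs [23].

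In the opposite direction, the Q-order can be one [13,19], but this does not determine the size of the $k$th error. Powell [15] analysed the unit-step methods on quadratics of two variables, with emphasis on poor initial matrices. To our knowledge, no matching upper and lower bounds have been given for (1) as $k\to\infty$ in a fixed dimension $n\ge2$.

This paper supplies such bounds. Let $\mathcal E_k$ be the supremum of the $k$th error over starting data near the solution and its Hessian. Under assumptions (A1)–(A4) below, we prove that

$$-O(k\log k)\;\le\;\log_2\mathcal E_k+\frac{k^2}{2(n-1)}\;\le\;O(k^{3/2}).\tag{4}$$

Thus the ordinary BFGS method already has the type of rate known for its greedy and random variants. Locally it reduces the error by a factor $\varepsilon$ in $O(\sqrt{n\log(1/\varepsilon)})$ iterations. The leading term in (4) is independent of $f$, of $\phi_k$ and of the modification. It is unchanged even if $\hat y_k$ is the exact product $G(x_{k+1})\delta_k$.

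The error recursion is derived in Section 2. Section 3 shows that two consecutive updates reduce a certain determinant by a factor of nearly four, unless the first step is already very successful. The upper bounds follow in Section 4 and the lower bounds in Section 5. Throughout, $n\ge2$, logarithms are to base 2, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the trace norm. For a unit vector $p$ we put $Q_p=I-pp^T$.

## 2. Deriving the error recursion

We make the following assumptions.

(A1) *The function $f$ is twice continuously differentiable near $x^*$, $g(x^*)=0$, and $G(x^*)$ is positive definite.*

(A2) *The Hessian is Lipschitz continuous near $x^*$.*

(A3) *We have $\phi_k\in[0,1]$, and there is a constant $M$ such that, whenever $x_k$ and $x_{k+1}$ are near $x^*$,*

$$\|\hat y_k-G(x^*)\delta_k\|\le M(\|x_k-x^*\|+\|x_{k+1}-x^*\|)\|\delta_k\|.$$

By (A2), this inequality holds for $\hat y_k=y_k$ and for $\hat y_k=G(x_{k+1})\delta_k$. It also holds for (3) under the angle condition $|u^T\delta_k|\ge\varrho\|u\|\|\delta_k\|$ of [22], where $\varrho>0$ is fixed. Indeed, $\theta_k/6$ is the error of the trapezoidal rule for $\int_0^1g(x_k+t\delta_k)^T\delta_k\,dt$, so $\theta_k=O(\|\delta_k\|^3)$. The choices $u=\delta_k$, $u=y_k$ and $u=g_k$ satisfy the angle condition when $(x_k,B_k)$ is near $(x^*,G(x^*))$.

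Formulae (1) and (2) keep their form under an affine change of variables if $\hat y_k$ is transformed as a gradient. The rule that produced $\hat y_k$ need not be invariant for this. From now on we therefore assume

$$x^*=0,\qquad G(x^*)=I.$$

In the original variables, errors are then measured in the norm defined by $G(x^*)$. There are a ball $D$ centred at $0$ and a constant $L>0$ such that, for points in $D$,

$$\|g(x)-x\|\le L\|x\|^2,\qquad \|\hat y_k-\delta_k\|\le L(\|x_k\|+\|x_{k+1}\|)\|\delta_k\|.\tag{5}$$

Put $E_k=B_k-I$ and $p_k=\delta_k/\|\delta_k\|$. A unit step gives

$$x_{k+1}=-E_k\delta_k+(x_k-g_k)=B_k^{-1}\bigl[E_kx_k+(x_k-g_k)\bigr].\tag{6}$$

If an iterate equals $0$, the run stops and all later errors are taken to be zero.

The following lemma describes the change in $E_k$. Its last assertion is Fletcher's eigenvalue theorem [7].

**Lemma 2.1.** *Let $\beta\ge1$, $\beta^{-1}I\preceq B\preceq\beta I$, $E=B-I$, $p=\delta/\|\delta\|$ and $\phi\in[0,1]$. Suppose that $\|\hat y-\delta\|\le\eta\|\delta\|$ with $\eta\le1/2$. Then*

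$$U(B,\delta,\hat y,\phi)-I=WEW^T+R,\qquad W=Q_p(I-\gamma Epp^T),\tag{7}$$

*where $0\le\gamma\le\beta$ and $\|R\|_1\le C\eta$, with $C$ depending only on $\beta$. Moreover,*

$$WEW^T=Q_p(E-\kappa Epp^TE)Q_p\qquad\text{for some }\kappa\in[0,\beta].\tag{8}$$

*This matrix is singular, and each of its ordered eigenvalues lies between $0$ and the corresponding eigenvalue of $E$.*

**Proof.** A common scaling of $\delta$ and $\hat y$ does not affect $U$, so let $\delta=p$. Put $b=p^TBp$, and first take $\hat y=p$. The DFP update is then $I+Q_pEQ_p$, and $w=-b^{-1/2}Q_pEp$. Hence $U-I$ is the right-hand side of (8) with $\kappa=(1-\phi)/b$. Since $\kappa(b-1)<1$, we may set

$$\gamma=\frac{\kappa}{1+\sqrt{1-\kappa(b-1)}}.$$

Then $0\le\gamma\le\kappa$ and $2\gamma-\gamma^2(b-1)=\kappa$. Expanding $WEW^T$ proves (8).

For general $\hat y$, only the last two terms of (2) change. Both have rank one. Since $p^T\hat y\ge1/2$, their factors are bounded in terms of $\beta$ and change by at most $C\eta$. This bounds $R$.

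Let $X$ be symmetric. If the $j$th largest eigenvalue of $Q_pXQ_p$ is positive, its first $j$ eigenvectors lie in the range of $Q_p$. By the minimax principle, that eigenvalue is at most the $j$th largest eigenvalue of $X$. Applying this also to $-X$, we see that each ordered eigenvalue of $Q_pXQ_p$ lies between $0$ and the corresponding eigenvalue of $X$.

This proves the last assertion for $\phi=1$. For $\phi=0$ it follows from $U(B,p,p,0)^{-1}=I+Q_p(B^{-1}-I)Q_p$. For intermediate $\phi$ it follows from $U(B,p,p,0)\preceq U(B,p,p,\phi)\preceq U(B,p,p,1)$. □

## 3. Properties of two consecutive updates

By (6), once convergence is fast, the next step is nearly parallel to $E_kp_k$, provided that the nonlinear term is negligible. By (7), an update nearly projects the current step out of $E_k$.

To see how these facts combine, take $E=\lambda ee^T$ with a unit vector $e$ at an angle $\psi$ to $p$. Projecting out $p$ multiplies the nonzero eigenvalue by $\sin^2\psi$. The next direction is $e$, and projecting it out multiplies the eigenvalue by $\cos^2\psi$. The product of the two factors is at most $1/4$.

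We extend this observation to arbitrary symmetric matrices. For $\tau>0$ define

$$\Psi_\tau(X)=\log\det(I+|X|/\tau)=\sum_j\log(1+|\lambda_j(X)|/\tau),$$

where $|X|=(X^2)^{1/2}$. Logarithms of determinants of $B_k$ are a standard tool [4,17]. Here the determinant is formed from the error matrix, at a scale $\tau$ that will be varied. The matrix inequalities used below can be found in [1].

**Lemma 3.1.** *For symmetric $X$ and $R$,*

$$\Psi_\tau(X+R)\le\Psi_\tau(X)+2\|R\|_1/\tau.\tag{9}$$

*If $X=FJF^T$, where $F$ is square and $J$ is symmetric with $\|J\|\le1$, then*

$$\Psi_\tau(X)\le\log\det(I+F^TF/\tau).\tag{10}$$

**Proof.** Inequality (9) follows from Lidskii's inequality $\sum_j|\lambda_j(X+R)-\lambda_j(X)|\le\|R\|_1$. For the singular values in decreasing order, Horn's inequality gives $\prod_{j\le l}\sigma_j(X)\le\prod_{j\le l}\sigma_j(F)^2$ for every $l$. Since $t\mapsto\log(1+e^t/\tau)$ is convex and increasing, (10) follows by weak majorization. □

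**Theorem 3.2.** *Let $E$ be symmetric, let $p$ be a unit vector with $a=\|Ep\|>0$, and put $v=Ep/a$. If $\zeta=\|V-Q_vQ_p\|_1\le1$, then*

$$\Psi_\tau(VEV^T)\le\Psi_\tau(E)+\log\left(\frac14+\frac{2\tau}{a}+20\zeta\right).\tag{11}$$

**Proof.** Put $S=\tau(|E|+\tau I)^{-1}$ and $K=I-S$. Apply (10) with $F=V|E|^{1/2}$ and $J=\operatorname{sign}E$, and factor out $\det(I+|E|/\tau)$. This gives

$$\Psi_\tau(VEV^T)\le\Psi_\tau(E)+\log\det A(V),\qquad A(V)=I-K^{1/2}(I-V^TV)K^{1/2}.$$

First consider $V_0=Q_vQ_p$. Put $c=p^Tv$, and let $Z$ have the columns $p$ and $v-cp$. Then $I-V_0^TV_0=ZZ^T$ and $Z^TZ=\operatorname{diag}(1,1-c^2)$. With $s_1=p^TSp\in[0,1]$, $s_2=p^TSv$ and $s_3=v^TSv$, we obtain

$$\det A(V_0)=\det\bigl(\operatorname{diag}(0,c^2)+Z^TSZ\bigr)=c^2s_1+s_1s_3-s_2^2.$$

Since $\|SE\|\le\tau$, we have $\|Sv\|\le\tau/a$. Hence $|s_2|\le\tau/a$ and $s_3\le\tau/a$. The Cauchy–Schwarz inequality gives $|c-s_2|=|p^TKv|\le\sqrt{1-s_1}$. Therefore

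$$\det A(V_0)\le s_1(1-s_1)+2s_1\sqrt{1-s_1}\,|s_2|+s_1s_3\le\frac14+\frac{2\tau}{a},$$

where we used $2s\sqrt{1-s}\le1$ on $[0,1]$.

The eigenvalues of $A(V_0)$ lie in $[0,1]$, the matrix $A(V)$ is positive definite, and $\|A(V)-A(V_0)\|_1\le2\zeta+\zeta^2\le3\zeta$. By Lidskii's inequality, their ordered eigenvalues differ by numbers $\Delta_j$ with $\sum|\Delta_j|\le3\zeta$. Expanding the product of the eigenvalues gives

$$\det A(V)\le\det A(V_0)+\prod_j(1+|\Delta_j|)-1\le\det A(V_0)+e^{3\zeta}-1.$$

Since $e^{3\zeta}-1\le20\zeta$ on $[0,1]$, this proves (11). □

## 4. Local convergence rate

Put $r_k=\|x_{k+1}\|/\|x_k\|$. We use Theorem 3.2 to count, for each $t>0$, the iterations with $r_k\ge t$.

**Proposition 4.1.** *For every $\beta\ge2$ there are $\varepsilon(\beta)\in(0,1/4]$ and $C(\beta)$ with the following property. Suppose that a unit-step run in $D$ satisfies* (5), *that $L\|x_0\|\le\varepsilon(\beta)$, and that*

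$$\phi_k\in[0,1],\qquad \beta^{-1}I\preceq B_k\preceq\beta I,\qquad r_k\le\varepsilon(\beta)$$

*at every iteration. Then, for all $k$,*

$$\|x_k\|\le2^{-k^2/(6n)}\|x_0\|\tag{12}$$

*and*

$$\|x_k\|\le2^{-k^2/(2(n-1))+C(\beta)k^{3/2}/\sqrt n}\,\|x_0\|.\tag{13}$$

**Proof.** In this proof $C$ denotes constants depending only on $\beta$, and $\varepsilon=\varepsilon(\beta)$. Put $\eta_k=L\|x_k\|$, so that $\eta_k\le2^{-k}\varepsilon$ and $\sum_{j\ge k}\eta_j\le2\eta_k$. Lemma 2.1 gives

$$E_{k+1}=W_kE_kW_k^T+R_k,\qquad \|R_k\|_1\le C\eta_k,\qquad \|W_k-Q_{p_k}\|_1\le\beta\|E_kp_k\|.\tag{14}$$

Also, $\|\delta_k\|/\|x_k\|\in[3/4,5/4]$.

*Step 1: a counting inequality.* Fix $t\in(0,\varepsilon]$ and $A\ge2$. Put $\tau=t/A$, and let $m$ be the first index with $\eta_m\le\tau$. Call an index $k>m$ *slow* if $r_k\ge t$.

For a slow index, $\|x_k-g_k\|\le\eta_k\|x_k\|\le\|x_{k+1}\|/A$. With $v=E_kp_k/\|E_kp_k\|$, equation (6) therefore gives

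$$\tfrac25r_k\le\|E_kp_k\|\le2r_k,\qquad \left\|v+\frac{x_{k+1}}{\|x_{k+1}\|}\right\|\le\frac2A.$$

From $\delta_{k+1}=x_{k+2}-x_{k+1}$, from (6) and from $\eta_{k+1}\le t\le r_k$, we also get

$$\left\|p_{k+1}+\frac{x_{k+1}}{\|x_{k+1}\|}\right\|\le2r_{k+1},\qquad \|E_{k+1}p_{k+1}\|\le2(r_k+r_{k+1}).$$

Consequently $V=W_{k+1}W_k$ satisfies

$$\|V-Q_vQ_{p_k}\|_1\le C(A^{-1}+r_k+r_{k+1}),\qquad \|E_{k+2}-VE_kV^T\|_1\le C\eta_k,$$

and $\tau/\|E_kp_k\|\le5/(2A)$. Take $A\ge A_0(\beta)$ with $A_0$ large, and take $\varepsilon$ small. Theorem 3.2 and (9) then give

$$\Psi_\tau(E_{k+2})\le\Psi_\tau(E_k)-d_k+C\eta_k/\tau,\qquad d_k=2-C(A^{-1}+r_k+r_{k+1})\ge1.\tag{15}$$

If $k$ is not slow, the first inequality in (15) holds with $d_k=0$, by (9) and the eigenvalue assertion of Lemma 2.1.

Each matrix $W_kE_kW_k^T$ has rank at most $n-1$ and norm at most $\beta$. Thus $\Psi_\tau(E_k)\le(n-1)\log(1+\beta/\tau)+C$ for $k>m$. Sum (15) from $m+1$ up to any slow index, using $\Psi_\tau\ge0$ and $\sum_{k>m}\eta_k\le2\tau$. We obtain

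$$\sum_{k\text{ slow}}d_k\le2(n-1)\log(1+\beta A/t)+C.\tag{16}$$

*Step 2: proof of* (12). Let $N(t)$ be the number of all indices with $r_k\ge t$, and put $\ell=\log(1/t)$. Choose $A=A_0$. Then $m\le\ell+C$, and (16) gives

$$N(t)\le(2n-1)\ell+Cn\le3n\ell,\tag{17}$$

provided that $\varepsilon$ is small enough.

Suppose that $x_k\ne0$, and arrange $r_0,\ldots,r_{k-1}$ as $t_1\ge\cdots\ge t_k>0$. Since $j\le N(t_j)$, we have $t_j\le2^{-j/(3n)}$. Multiplying these bounds proves (12). Adding them shows that $\sum_kr_k\le5n$.

*Step 3: proof of* (13). Decrease $\varepsilon$ so that $\ell\ge A_0$, and now choose $A=\ell$. By (17) and the bound on $\sum r_k$,

$$\sum_{k\text{ slow}}(A^{-1}+r_k+r_{k+1})\le13n.$$

Hence (16) shows that there are at most $(n-1)(\ell+\log\ell)+Cn$ slow indices. By (12), $m\le1+\sqrt{6n(\ell+\log\ell)}$. It follows that

$$N(t)\le(n-1)(\ell+C\sqrt\ell).$$

Thus $\ell_j=\log(1/t_j)$ satisfies $\ell_j+C\sqrt{\ell_j}\ge j/(n-1)$, which implies

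$$\ell_j\ge\frac{j}{n-1}-C\sqrt{\frac{j}{n-1}}.$$

Summing over $j\le k$ proves (13). □

**Theorem 4.2.** *Suppose that* (A1)–(A3) *hold. There are absolute constants $\varepsilon_0>0$ and $C$ such that, if*

$$x_0\in D,\qquad L\|x_0\|\le\varepsilon_0,\qquad \|B_0-I\|\le\varepsilon_0,\tag{18}$$

*then the unit-step method* (1) *is well defined and satisfies* (12) *and* (13), *with $C(\beta)$ replaced by $C$.*

**Proof.** Put $\varepsilon=\varepsilon(2)$ and take $\varepsilon_0\le\varepsilon/8$. Suppose inductively that $x_j\in D$, $\|E_j\|\le\varepsilon/4$ and $L\|x_j\|\le4^{-j}\varepsilon_0$ for $j\le k$. By (6),

$$r_k\le2(\|E_k\|+L\|x_k\|)\le\varepsilon\le1/4.$$

Thus $x_{k+1}\in D$, and Lemma 2.1 gives

$$\|E_{k+1}\|\le\|E_0\|+C\sum_{j\le k}L\|x_j\|\le(1+2C)\varepsilon_0.$$

This is at most $\varepsilon/4$ for a small absolute $\varepsilon_0$. The induction is complete, and Proposition 4.1 applies with $\beta=2$. □

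The asymptotic bound does not require a good initial matrix, nor convergence of $B_k$ to the Hessian.

**Theorem 4.3.** *Suppose that* (A1)–(A3) *hold. Consider a run of* (1) *with positive-definite matrices $B_k$, with $\alpha_k=1$ for all large $k$, and with $x_k\to x^*$ Q-superlinearly. Then*

$$\|x_k-x^*\|\le2^{-k^2/(2(n-1))+O(k^{3/2})},$$

*where the implied constant may depend on the run.*

**Proof.** Put $z_k=(\hat y_k-\delta_k)/\|\delta_k\|$, so that $\sum\|z_k\|<\infty$. The symmetric matrix

$$J_k=I+z_kp_k^T+p_kz_k^T-(z_k^Tp_k)p_kp_k^T$$

satisfies $J_k\delta_k=\hat y_k$ and $\|J_k-I\|\le3\|z_k\|$. For large $k$, apply Lemma 2.1 with $\eta=0$ in variables in which $J_k$ is the identity. It shows that bounds $b^{-1}J_k\preceq B_k\preceq bJ_k$ pass from $B_k$ to $B_{k+1}$.

Hence $\beta_k=\max\{\|B_k\|,\|B_k^{-1}\|\}$ satisfies $\beta_{k+1}\le(1-3\|z_k\|)^{-2}\beta_k$ for large $k$, and is bounded. Proposition 4.1 now applies to a tail of the run. The shift of index changes the exponent by $O(k)$. □

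For example, let $f$ be uniformly convex and twice continuously differentiable, with a locally Lipschitz Hessian. Take $\hat y_k=y_k$ and a fixed $\phi\in[0,1)$. Use a Wolfe line search with sufficient decrease parameter below $1/2$, which takes the unit step whenever it is acceptable. By [5,14], for every $x_0$ and every positive-definite $B_0$, the convergence is Q-superlinear and the steps are eventually unit steps. Theorem 4.3 therefore covers the standard BFGS algorithm on these functions from arbitrary starting data.

## 5. Sharpness of the rate

We now show that the leading term in (13) is attained on every function under consideration. We need one more assumption.

(A4) *For each $k$, the quantities $\phi_k$ and $\hat y_k$ are given by continuous functions of $(x_k,B_k)$. These functions are defined and satisfy* (A3) *for $x_k\ne x^*$ in a fixed neighbourhood of $(x^*,G(x^*))$.*

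This holds for the BFGS, DFP and Hoshino methods, with the usual equation or with (3) and $u=\delta_k$, $y_k$ or $g_k$.

Put $d=n-1$. We shall construct a run with $d$ phases. In each phase one eigenvalue of $E_k$ is nearly halved at every iteration. The steps are kept almost orthogonal to the eigenvectors of the larger eigenvalues, which are saved for later phases. In this section, implied constants may depend on $n$ and $L$.

Since $g$ is a local diffeomorphism at $0$, we may describe the state by $(\delta,B)$ instead of $(x,B)$, where $g(x)=-B\delta$. Near $(0,I)$ we have $\|\delta\|/2\le\|x\|\le2\|\delta\|$. One iteration produces a matrix $B'=I+E'$ and a next step $\delta^+$, both continuous in $(\delta,B)$ for $\delta\ne0$. By (5)–(7),

$$E'=WEW^T+O(\|\delta\|),\qquad B'\delta^+=E\delta+O(\|\delta\|^2).\tag{19}$$

Let $\lambda_0\le\cdots\le\lambda_d$ be the eigenvalues of $E$, with orthonormal eigenvectors $e_0,\ldots,e_d$, and set $\lambda_{d+1}=1$. Primes refer to $E'$.

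**Lemma 5.1.** *Let $(\delta,B)$ be near $(0,I)$, let $1\le i\le d$, and suppose that $\lambda=\lambda_i>0$. Put $p=\delta/\|\delta\|$, $c=(e_i^Tp)^2$ and $\xi_j=\lambda_je_j^Tp/\lambda$ for $j>i$. Suppose that $\omega>0$ is sufficiently small and*

$$\lambda\le\omega\lambda_{i+1},\qquad \|\delta\|\le\omega\lambda,\qquad |\lambda_j|\le\omega\lambda\quad(j<i),$$

$$\tfrac14\le c\le\tfrac34,\qquad |\xi_j|\le1,\quad \lambda_j\le\tfrac12\lambda_{j+1}\quad(i<j\le d).$$

*Let $\Pi'$ be the orthogonal projector onto the span of $e'_0,\ldots,e'_i$. Then, with suitable signs of the eigenvectors:*

(a) *$\lambda'_i=(1-c+O(\omega))\lambda$.*

(b) *For $j>i$, $\lambda'_j=(1+O(\omega))\lambda_j$ and $e'_j=e_j+O(\omega)$.*

(c) *For $j<i$, $|\lambda'_j|\le|\lambda_j|+O(\|\delta\|)$. If $i=1$, then $\lambda'_0=O(\|\delta\|)$.*

(d) *$\|\Pi'\delta^+\|=(\sqrt c+O(\omega))\lambda\|\delta\|$, and, for $j>i$,*

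$$\frac{(e'_j)^T\delta^+}{\|\Pi'\delta^+\|}=\frac{\xi_j}{(1+\lambda'_j)\sqrt c}+O(\omega).$$

(e) *The vector $z=\Pi'\delta^+/\|\Pi'\delta^+\|$ satisfies $((e'_i)^Tz)^2=1-c+O(\omega)$.*

**Proof.** The hypotheses give

$$Ep=\lambda\Bigl(\pm\sqrt c\,e_i+\sum_{j>i}\xi_je_j+O(\omega)\Bigr).\tag{20}$$

In particular, $\|Ep\|=O(\lambda)$. Since $\lambda\le\omega$, equations (8) and (19) imply

$$E'=Q_pEQ_p+O(\omega\lambda),\qquad E'-E=O(\lambda).$$

Let $\Pi$ project onto the span of $e_0,\ldots,e_i$. Each $\lambda_j$ with $j>i$ is separated from the other eigenvalues by at least $\lambda_{i+1}/2\ge\lambda/(2\omega)$. The perturbation theorems of Weyl and of Davis and Kahan give (b) and $\Pi'-\Pi=O(\omega)$.

Both $E'\Pi$ and $E'\Pi'$ are $O(\lambda)$. Therefore

$$\Pi'E'\Pi'-\Pi E'\Pi=(\Pi'-\Pi)E'\Pi'+\Pi E'(\Pi'-\Pi)=O(\omega\lambda).$$

Write $E=\lambda e_ie_i^T+H+O(\omega\lambda)$, where $H=\sum_{j>i}\lambda_je_je_j^T$. Since $\Pi H=0$,

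$$\Pi Q_pHQ_p\Pi=(p^THp)\,\Pi pp^T\Pi,\qquad p^THp=\sum_{j>i}\lambda^2\xi_j^2/\lambda_j=O(\omega\lambda).$$

Also $\Pi p=p+O(\omega)$. Combining these estimates, we find

$$\Pi'E'\Pi'=\lambda(Q_pe_i)(Q_pe_i)^T+O(\omega\lambda).$$

Since $\|Q_pe_i\|^2=1-c\ge1/4$, this proves (a) and

$$e'_i=Q_pe_i/\sqrt{1-c}+O(\omega).\tag{21}$$

The first part of (c) follows from Lemma 2.1 and (19). Because $WEW^T$ is singular, $E'$ has an eigenvalue of size $O(\|\delta\|)$. When $i=1$, part (a) shows that it must be $\lambda'_0$.

Finally, $B'$ commutes with $\Pi'$ and equals $I+O(\lambda)$ on its range. Equations (19) and (20) give

$$\Pi'\delta^+=\lambda\|\delta\|\bigl(\pm\sqrt c\,e_i+O(\omega)\bigr),\qquad (1+\lambda'_j)(e'_j)^T\delta^+=\lambda\|\delta\|(\xi_j+O(\omega))\quad(j>i).$$

This proves (d) and, with (21), also (e). □

**Theorem 5.2.** *Suppose that* (A1)–(A4) *hold. Let $\mathcal N$ be any sufficiently small neighbourhood of $(x^*,G(x^*))$, and for the unit-step method put*

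$$\mathcal E_k=\sup\{\|x_k-x^*\|:\ (x_0,B_0)\in\mathcal N\}.$$

*Then* (4) *holds. In particular,*

$$\lim_{k\to\infty}\mathcal E_k^{1/k^2}=2^{-1/(2(n-1))}.$$

**Proof.** The upper bound is Theorem 4.2. For the lower bound, we first build a family of sequences in which the direction of the step is reset after each iteration. We then find a member of the family in which the resets change nothing. This is a topological shooting argument, of the kind used in dynamical systems [20].

*Step 1: the family.* Let $T$ be a large integer, and put

$$\varepsilon=T^{-3},\qquad \Lambda_j=\varepsilon^{d+1-j}\quad(0\le j\le d),$$

$$E_0=\operatorname{diag}(0,\Lambda_1,\ldots,\Lambda_d),\qquad \|\delta_0\|=\varepsilon^{d+2}2^{-T}.$$

An index $k=(i-1)T+l$, with $1\le i\le d$ and $0\le l<T$, belongs to *phase* $i$. For each such $k$ and each $j$ with $i<j\le d$, introduce a parameter $\xi_{k,j}\in[-1,1]$.

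Write $\lambda_{k,j}$ and $e_{k,j}$ for the eigenvalues and eigenvectors of $E_k$. The direction of $\delta_k$ is defined by

$$p_k=\sigma_kh_k+\sum_{j>i}\frac{\lambda_{k,i}\,\xi_{k,j}}{\lambda_{k,j}}\,e_{k,j}.\tag{22}$$

Here $h_k$ is a unit vector in the span of $e_{k,0},\ldots,e_{k,i}$, and $\sigma_k>0$ makes $p_k$ a unit vector. We start with $h_0=(e_{0,0}+e_{0,1})/\sqrt2$.

Iteration $k$, applied to $(\delta_k,B_k)$, gives $B_{k+1}$ and $\delta_k^+$. Let $\Pi'_k$ and $z_k$ be the projector and the unit vector of Lemma 5.1 for this iteration. Set $\|\delta_{k+1}\|=\|\delta_k^+\|$ and

$$h_{k+1}=\begin{cases}z_k,&\text{if }k+1\text{ is in phase }i,\\[2pt] (z_k+e_{k+1,i+1})/\sqrt2,&\text{if }k+1\text{ begins phase }i+1.\end{cases}$$

At the end, put $\delta_{dT}=\delta^+_{dT-1}$.

*Step 2: estimates.* We claim that, for large $T$ and all values of the parameters, Lemma 5.1 applies at each iteration with $\omega=10\varepsilon$, and that $c_k=(e_{k,i}^Tp_k)^2$ and the eigenvalues satisfy

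$$\begin{aligned}
&c_k=\tfrac12+O(T\varepsilon),&&\lambda_{k,i}=\Lambda_i2^{-l}(1+O(T^2\varepsilon)),\\
&\lambda_{k,j}=\Lambda_j(1+O(T\varepsilon))\quad(j>i),\qquad&&|\lambda_{k,j}|\le3\Lambda_{i-1}2^{-T}\quad(j<i).
\end{aligned}\tag{23}$$

Suppose that the lemma has applied at all iterations before $k$. Part (b) gives the estimate for $j>i$. At the start of a phase, $c=1/2+O(\varepsilon)$ by construction. Within a phase, (e) and (22) show that $c$ is replaced by $1-c+O(\varepsilon)$. This gives the estimate for $c_k$, and (a) then gives the one for $\lambda_{k,i}$.

By (d), the lengths of the steps decrease. At the end of phase $j$, the $j$th eigenvalue is at most $2\Lambda_j2^{-T}$. By (c), its absolute value afterwards increases by at most $O(T\|\delta_0\|)=o(\Lambda_02^{-T})$ in total. The same bound on the increase holds for the eigenvalue of index $0$, which starts at zero. This completes (23).

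Since $T^2\varepsilon\to0$, relations (22) and (23) imply the hypotheses of the lemma at iteration $k$. The claim follows.

The eigenvectors used in the construction belong to simple eigenvalues, and their signs are fixed by (b). The projectors $\Pi'_k$ belong to separated parts of the spectrum. Hence the sequence depends continuously on the parameters.

*Step 3: removal of the resets.* For $k$ in phase $i$ and $i<j\le d$, define

$$F_{k,j}=\frac{e_{k+1,j}^T\delta_k^+}{\|\Pi'_k\delta_k^+\|}-\frac{e_{k+1,j}^Tp_{k+1}}{\|\Pi'_kp_{k+1}\|}.$$

There are as many functions as parameters. By (d) and (23), the first quotient is $\sqrt2\,\xi_{k,j}+o(1)$, uniformly as $T\to\infty$. The second quotient equals $1$ if $k+1$ begins a new phase and $j=i+1$. Otherwise it is $O(\varepsilon)$.

Thus $F_{k,j}>0$ on the face $\xi_{k,j}=1$ of the parameter cube, and $F_{k,j}<0$ on the face $\xi_{k,j}=-1$. By the Poincaré–Miranda theorem, continuous functions with these signs on opposite faces have a common zero.

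Both $\Pi'_k\delta_k^+$ and $\Pi'_kp_{k+1}$ are positive multiples of $z_k$. At the common zero, $p_{k+1}$ therefore has the direction of $\delta_k^+$, and so $\delta_{k+1}=\delta_k^+$. In phase $d$ this equality is automatic. We have obtained a run of (1), and its starting data lie in $\mathcal N$ for large $T$.

*Step 4: size of the error.* By (d) and (23), $\|\delta_{k+1}\|\ge\varepsilon^d2^{-l-2}\|\delta_k\|$. Multiplying over all phases gives

$$\log\|x_{dT}\|\ge-\tfrac12dT^2-O(T\log T).$$

Given a large $k$, take $T=\lceil k/d\rceil$. The errors decrease along the run, as shown in the proof of Theorem 4.2. Hence $\log\mathcal E_k\ge-k^2/(2d)-O(k\log k)$. □

The starting data in this proof depend on $k$. Prolonging the first phase gives a single run that never converges doubly exponentially.

**Theorem 5.3.** *Suppose that* (A1)–(A4) *hold, and let $0<q<2^{-1/2}$. Every neighbourhood of $(x^*,G(x^*))$ contains starting data for which the unit-step method converges and*

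$$\liminf_{k\to\infty}\|x_k-x^*\|^{1/k^2}\ge q.$$

*Such a run has R-order exactly one. If $n=2$, these starting data include a nonempty open set.*

**Proof.** Fix a small $\varepsilon$, independent of $T$. Use the same $E_0$ as before, and take $\|\delta_0\|=\varepsilon^{d+2}$. Carry out the construction with $i=1$ for $0\le k\le T$, setting $\xi_{T,j}=0$.

We claim that Lemma 5.1 applies at iteration $k$ with $\omega_k=2\varepsilon(2/3)^k$. Suppose that it has applied at all earlier iterations. Since $\sum\omega_k=6\varepsilon$, parts (a), (b) and (e) give

$$c_k=\tfrac12+O(\varepsilon),\qquad \lambda_{k,j}=\Lambda_j(1+O(\varepsilon))\quad(j>1),$$

$$\varepsilon^d(\tfrac12-C\varepsilon)^k\le\lambda_{k,1}\le\varepsilon^d(\tfrac12+C\varepsilon)^k,$$

with constants independent of $k$ and $T$. For small $\varepsilon$, parts (d) and (c) give $\|\delta_k\|\le5^{-k}\varepsilon^{d+2}$ and $|\lambda_{k,0}|=O(5^{-k}\varepsilon^{d+2})$. On the other hand, $\omega_k\lambda_{k,1}\ge2\varepsilon^{d+1}(2/9)^k$ and $\lambda_{k,1}\le\omega_k\lambda_{k,2}$. The hypotheses at iteration $k$ follow.

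Now $F_{k,j}=\sqrt2\,\xi_{k,j}+O(\varepsilon)$. As in Step 3, for each $T$ there is a run satisfying

$$\|\delta_{k+1}\|\ge\tfrac12\varepsilon^d(\tfrac12-C\varepsilon)^k\|\delta_k\|\qquad(k<T).\tag{24}$$

The matrix $B_0$ and the length of $\delta_0$ do not depend on $T$. Take a limit point of the vectors $\delta_0$ as $T\to\infty$. For each fixed $k$, (24) keeps the steps away from zero, so continuity shows that the limiting run satisfies (24) for all $k$.

This run converges by Theorem 4.2, and $\liminf\|x_k\|^{1/k^2}\ge(1/2-C\varepsilon)^{1/2}\ge q$ for small $\varepsilon$. Hence $\|x_k\|^{1/s^k}\to1$ for every $s>1$, which means that the R-order is one.

If $n=2$, there are no parameters and no resets. The same induction then starts from every pair sufficiently close to the chosen $(\delta_0,B_0)$. □

For $n=2$, Theorems 4.2 and 5.3 show that the constant $2^{-1/2}$ is best possible for individual runs as well. For $n\ge3$, the constant in Theorem 5.2 is exact for the worst case at iteration $k$. We have not shown that a single run attains it, and we make no claim about typical starting data in these dimensions. The SR1 update lies outside the restricted family and is not covered.

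These results are compatible with the savings reported in [22], which may arise before the asymptotic regime or from terms of lower order. They do show that, within the restricted family and in more than one variable, a more accurate quasi-Newton equation changes neither the guaranteed R-order nor the leading exponent of the worst-case error. That exponent is set by the speed at which the updates remove the error already present in $B_k$.

## References

[1] R. Bhatia, Matrix Analysis, Springer, New York, 1997.

[2] M.C. Biggs, Minimization algorithms making use of non-quadratic properties of the objective function, J. Inst. Math. Appl. 8 (1971) 315–327.

[3] W. Burmeister, Die Konvergenzordnung des Fletcher–Powell-Algorithmus, Z. Angew. Math. Mech. 53 (1973) 693–699.

[4] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727–739.

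[5] R.H. Byrd, J. Nocedal, Y. Yuan, Global convergence of a class of quasi-Newton methods on convex problems, SIAM J. Numer. Anal. 24 (1987) 1171–1190.

[6] J.E. Dennis, J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, Math. Comp. 28 (1974) 549–560.

[7] R. Fletcher, A new approach to variable metric algorithms, Comput. J. 13 (1970) 317–322.

[8] D.M. Gay, Some convergence properties of Broyden's method, SIAM J. Numer. Anal. 16 (1979) 623–630.

[9] A. Griewank, Ph.L. Toint, Local convergence analysis for partitioned quasi-Newton updates, Numer. Math. 39 (1982) 429–448.

[10] Q. Jin, R. Jiang, A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search, arXiv:2404.16731.

[11] Q. Jin, A. Mokhtari, Non-asymptotic superlinear convergence of standard quasi-Newton methods, Math. Programming 200 (2023) 425–473.

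[12] D. Lin, H. Ye, Z. Zhang, Explicit convergence rates of greedy and random quasi-Newton methods, J. Mach. Learn. Res. 23 (2022).

[13] B. Liu, C. Li, Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596.

[14] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in: R.W. Cottle, C.E. Lemke (Eds.), Nonlinear Programming, SIAM–AMS Proceedings, Vol. IX, 1976.

[15] M.J.D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, Math. Programming 34 (1986) 34–47.

[16] A. Rodomanov, Yu. Nesterov, Greedy quasi-Newton methods with explicit superlinear convergence, SIAM J. Optim. 31 (2021) 785–811.

[17] A. Rodomanov, Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, J. Optim. Theory Appl. 188 (2021) 744–769.

[18] A. Rodomanov, Yu. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, Math. Programming 194 (2022) 159–190.

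[19] Y. Yuan, On the least Q-order of convergence of variable metric algorithms, IMA J. Numer. Anal. 4 (1984) 233–239.

[20] P. Zgliczyński, M. Gidea, Covering relations for multidimensional dynamical systems, J. Differential Equations 202 (2004) 32–58.

[21] J.Z. Zhang, N.Y. Deng, L.H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, J. Optim. Theory Appl. 102 (1999) 147–167.

[22] J. Zhang, C. Xu, Properties and numerical performance of quasi-Newton methods with modified quasi-Newton equations, J. Comput. Appl. Math. 137 (2001) 269–278.

[23] Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence, preprint, arXiv:2612.45875.
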